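# Approximation Schemes for Sum-Rate Maximization With a Fixed Number of Energy Harvesting Nodes and a Bounded-Memory Power Consumption Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies offline power allocation in a Gaussian interference channel whose transmitters harvest energy into unlimited batteries and whose circuit consumption is a signed sum of products of step functions. The known guarantee for this problem, due to Gregori, Payaró, and Palomar, is asymptotic convergence to a stationary point. For rational data, a fixed number $T$ of users, and any consumption model of bounded memory, we give a centralized algorithm that satisfies all the energy causality constraints exactly and attains a fraction $1-\epsilon$ of the global optimum, in polynomial time for each fixed $\epsilon$. The algorithm approximates the whole set of feasible rate vectors within the same factor. For the usual time-invariant on/off and startup costs it runs in time $(\ell/\epsilon)^{O(T)}$, where $\ell$ is the input length. This exponent is optimal up to a logarithmic factor under the Exponential Time Hypothesis. The main tool is a theorem showing that polynomially many precomputed battery levels suffice to certify a slight modification of any feasible schedule. Unless P = NP, neither the bound on the number of users nor the bound on the memory can be dropped.**

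***Index Terms*— Energy harvesting, Gaussian interference channel, circuit power, step functions, global optimization, approximation schemes.**

## I. Introduction

A transmitter that lives on harvested energy often spends as much on running and waking its circuits as on radiation. These costs are discontinuous in the transmit power, and they must be paid from energy that has already arrived. When several such transmitters interfere, power allocation combines a nonconcave objective with one sequence of discontinuous budget constraints per user.

For a single link that may switch off at any instant, optimal policies with circuit power were found in [2] and [3]. For a slotted link, an asymptotically optimal policy was obtained in [4]. The two-user interference channel without circuit power was treated in [5]. Our starting point is the work of Gregori, Payaró, and Palomar [1], who introduced a general consumption model built from products of step functions, together with a distributed smoothing algorithm, the ISCA. Their main result [1, Theorem 2] states that the cluster points of the ISCA are stationary, and that they would be globally optimal if every nonconvex subproblem were solved globally. It bounds neither the running time nor the rate lost by the ISCA, and the iterates need not be feasible.

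Later work on step function constraints provides pseudo-stationarity [6] and, for piecewise affine inner functions and weights of both signs, local optimality under a sign-invariance condition [7]. General global methods for interference networks have exponential worst-case complexity [8]. Without circuit costs or energy causality, Luo and Zhang proved NP-hardness [9] and studied polynomial-time approximation through a vanishing duality gap [10].

The closest approximation results concern knapsack problems. There are schemes for one sequence of cumulative capacities [11], for assignment to a constant number of bins [12], and for several independence systems with a constant number of budgets [13]. Bienstock [14] gave polynomial-size approximate formulations of a knapsack set. A standard device in this area is to guess the valuable items, round, and discard a few cheap items to recover feasibility. We borrow the idea of paying for rounding by discarding, but it does not apply directly. Here the number of constraints grows with the horizon, energy saved late cannot repair an early violation, and switching a subcarrier off may *increase* the consumption.

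The contributions of this paper are the following:

- Proving that the exponentially many battery levels of a bounded-memory transmitter can be replaced by a polynomial list, computed without knowledge of the other users' schedules (Theorem 1). The circuit weights may have any signs and magnitudes and may vary in time. This is the main technical result.
- Deriving, for fixed $T$ and bounded memory, a polynomial-time approximation scheme with exactly feasible output, both for the sum-rate and for the set of feasible rate vectors (Theorem 2). The scheme is fully polynomial if each node has a bounded number of distinct weights, as in both concrete models of [1]. To our knowledge, no such scheme was known for these models with $T\ge2$.
- Showing that the restrictions on the users, the memory, and the weights cannot be removed from these statements, under standard complexity assumptions (Theorem 3).

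Unlike the ISCA, our algorithm has a centralized stage. Its guarantees are worst-case bounds, and we make no claim about its practical speed.

Section II formulates the problem. Section III approximates the powers and the battery levels. Section IV presents the algorithm, and Section V specializes it to on/off and startup costs. Section VI gives the lower bounds and Section VII concludes.

*Notation:* Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\log$ is the natural logarithm. The step function is $\mathcal H(0)=0$ and $\mathcal H(x)=1$ for $x>0$.

## II. System Model and Problem Formulation

We use the model of [1], with $T$ transmitter-receiver pairs, $N$ slots, and $K$ subcarriers. Subcarrier $k$ of slot $n$ is called *position* $i=(n-1)K+k$, and $M=NK$. Let $p_t(i)$ be the power of transmitter $t$, and let $h_{t't}(i)$ be the gain from transmitter $t'$ to receiver $t$, divided by the noise power. With interference treated as noise, user $t$ obtains the rate $r_t(\mathbf p)=\sum_{i=1}^M r_{ti}(\mathbf p)$, where

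$$r_{ti}(\mathbf p)=\log\left(1+\frac{h_{tt}(i)p_t(i)}{1+\sum_{t'\ne t}h_{t't}(i)p_{t'}(i)}\right).\tag{1}$$

Slots have unit length. The consumption of transmitter $t$ in slot $n$ is

$$\mathcal C_{tn}(\mathbf p_t)=\sum_{i\in\text{slot }n}p_t(i)+\sum_s w_{tns}\prod_q\mathcal H\big(\phi_{tnsq}(\mathbf p_t)\big),\tag{2}$$

where the weights have arbitrary signs and each $\phi_{tnsq}:\mathbb R_+^M\to\mathbb R_+$ is concave and continuously differentiable. We call each weighted product a *term* of slot $n$.

Batteries have unlimited capacity. Let $\bar E_{tn}$ be the energy that transmitter $t$ has harvested up to slot $n$, and let $\mathcal N_t$ contain slot $N$ and the slots that immediately precede an energy arrival. The problem is

$$\mathrm{OPT}=\sup_{\mathbf 0\le\mathbf p\le\mathbf p^{\max}}\ \sum_{t=1}^T r_t(\mathbf p)\quad\text{s.t.}\quad\sum_{n'\le n}\mathcal C_{tn'}(\mathbf p_t)\le\bar E_{tn},\quad\forall t,\ \forall n\in\mathcal N_t.\tag{3}$$

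The circuit consumption depends only on the *pattern* of $\mathbf p$, i.e., on the binary vector that marks its positive entries.

*Lemma 1: Let $\phi$ be an inner function in (2). If $\phi(\mathbf 0)>0$, then $\mathcal H(\phi(\cdot))\equiv1$. Otherwise $\mathcal H(\phi(\mathbf x))=\mathcal H(\sum_{i\in A}x_i)$, where $A=\{i:\partial_i\phi(\mathbf 0)>0\}$.*

*Proof:* A nonnegative concave function on a ray is nondecreasing, so $\phi$ is nondecreasing in every coordinate. This gives the first claim. Let $\phi(\mathbf 0)=0$. If $x_i>0$ for some $i\in A$, monotonicity gives $\phi(\mathbf x)>0$. Otherwise concavity gives $\phi(\mathbf x)\le\nabla\phi(\mathbf 0)^{\mathsf T}\mathbf x=0$. ∎

Accordingly, we delete factors that are identically one and terms that are identically zero, and we specify each remaining step function by its set $A$. All numerical data are rational and listed explicitly in binary. The input length is $\ell$.

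*Definition 1:* The *span* of a term of slot $n$ is a shortest interval of positions that contains all the sets $A$ of the term and meets slot $n$. The term is *open after position $i$* if its span contains $i$ and $i+1$. The *memory* $m$ is the maximum, over $t$ and $i$, of the total number of step functions in the terms of transmitter $t$ that are open after $i$. We denote by $d$ the largest number of distinct weights of a transmitter.

The models of [1] have $m\le6$ and $d\le4$ for all $N$ and $K$, as shown in Section V.

*Remark 1 (Stationarity gives no rate guarantee):* Let $T=K=1$ and $N=2$, with gains $(\xi,1)$, peak powers $2$, a single packet of energy $2$, and unit cost per active slot. Then $(1,0)$ is a strict local maximum with rate $\log(1+\xi)$, whereas $(0,1)$ achieves $\log2$. The ratio vanishes as $\xi\downarrow0$.

*Remark 2 (The supremum need not be attained):* Let $T=K=1$ and $N=3$, with gains $(1,0,1)$, peak powers $3$, and a single packet of energy $3$. The node is initially off, and its only circuit cost is one unit per startup. The allocations $(1-x,2x,1-x)$ approach the rate $\log4$ as $x\downarrow0$, but every feasible rate is smaller. Thus, the assertion on global solutions in [1, Theorem 2] needs an additional hypothesis when the weights have both signs. We do not use that theorem.

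## III. Approximations of the Powers and the Battery Levels

After a change of the power unit, the weights, energies, and peak powers are integers. Choose an integer $G\ge2$, with $\log G$ polynomial in $\ell$, such that all peak powers are at most $G$ and all nonzero gains lie in $[1/G,G]$. Given $\epsilon\in(0,1)$, set

$$\eta=\frac1{\lceil6/\epsilon\rceil},\qquad\delta=\frac{\eta^2}{2TGM}.\tag{4}$$

### A. Quantization of the Powers

For $\xi\in(0,1)$, let $\mathbb F(\xi)$ consist of the numbers $\delta j$, where $j$ is a nonnegative integer with at most $1+\lceil\log_2(1/\xi)\rceil$ significant binary digits. Rounding a nonnegative multiple of $\delta$ up or down to $\mathbb F(\xi)$ causes a relative error of at most $\xi$. The set has $O(\xi^{-1}\log(2+X/\delta))$ elements in $[0,X]$. An allocation is *quantized* if it respects the peak powers and its entries belong to $\mathbb F(\eta)$.

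*Lemma 2: For every feasible $\mathbf p$ there is a quantized $\bar{\mathbf p}\le\mathbf p+\delta\mathbf 1$ such that: (a) both $\bar{\mathbf p}$ and $(1+\eta)\bar{\mathbf p}$ are feasible; and (b) if $\mathbf 0\le\mathbf q\le\mathbf p+\delta\mathbf 1$ and $q_t(i)=\bar p_t(i)$, then $r_{ti}(\mathbf q)\ge(1-\eta)^3r_{ti}(\mathbf p)$.*

*Proof:* See Appendix A. ∎

### B. Trellis of a Transmitter

A *trellis* is a directed multigraph with vertex layers $0,\dots,M$, whose edges go from one layer to the next and whose first and last layers are single vertices. Its *width* is the largest cardinality of a layer, and its *size* is its number of vertices and edges. Each edge $e$ has a cost $\omega(e)$ of arbitrary sign. Some edges are called *quiet*, and for every edge there is a quiet edge with the same endpoints and no larger cost.

A *full path* has vertices $v_0,\dots,v_M$ and edges $e_1,\dots,e_M$. It is *feasible* if all its battery levels $b_i=-\sum_{j\le i}\omega(e_j)$ are nonnegative.

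*Lemma 3: For each transmitter one can construct, in time $(2^m\ell/\epsilon)^{O(1)}$, a trellis of width at most $4^m$ whose edges are labeled with powers and have costs in $\delta\mathbb Z$. The quiet edges are those of power $0$ or $\delta$. The labels define a bijection between the full paths and the quantized allocations of the transmitter, and a path is feasible if and only if its allocation is.*

*Proof:* See Appendix B. ∎

A quiet edge of power $\delta$ keeps the circuits on while causing almost no interference.

### C. Short Lists of Battery Levels

Let $\Lambda$ be a list of pairs $(v,\lambda)$, where $v$ is a vertex and $\lambda\ge0$. We say that $\Lambda$ *certifies* a full path if there are $\lambda_0=0,\lambda_1,\dots,\lambda_M$ such that $(v_i,\lambda_i)\in\Lambda$ for all $i$ and

$$\lambda_i\le\lambda_{i-1}-\omega(e_i),\qquad i=1,\dots,M.\tag{5}$$

A certified path is feasible, because $b_i\ge\lambda_i\ge0$. When there are few distinct weights, a short list is obtained by recording the circuit energy exactly and rounding only the radiated energy.

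*Lemma 4: For each transmitter $t$ one can compute, in time $(2^m\ell^{d+1}/\epsilon)^{O(1)}$, a list that certifies the path of every quantized $\bar{\mathbf p}_t$ for which $(1+\eta)\bar{\mathbf p}_t$ is feasible.*

*Proof:* See Appendix B. ∎

For general weights the circuit energy takes exponentially many values, and an error in it cannot be offset by scaling the powers. The next theorem overcomes this difficulty.

*Theorem 1: Consider a trellis of width at most $W$ and size $S$, with integer costs. Let $\bar b\ge2$ bound the sum over the positions of the largest absolute edge cost. Let $\eta\in(0,1)$ and $D=\min\{5W,\log_2(4M)\}$. In time $S^{O(D/\eta)}(\log\bar b)^{O(1)}$ one can compute a list $\Lambda$ with the following property. For every feasible path $P$ and all $\rho_1,\dots,\rho_M\ge0$, there are a set $Z$ of positions and a path $P'$ certified by $\Lambda$ such that*

$$\sum_{i\in Z}\rho_i\le\eta\sum_{i=1}^M\rho_i,$$

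*and $P'$ uses the edges of $P$ outside $Z$ and quiet edges on $Z$.*

*Proof:* See Appendix C. ∎

The list depends on neither $P$ nor $\boldsymbol\rho$. The proof rests on an alternative that holds at every time and every energy scale. Either the battery level has a short description at that scale, or the past contains many disjoint intervals, each of which could be rerouted to save enough energy for rounding at that scale. An exchange argument shows that, in a narrow trellis, the cores of such intervals overlap for only a few different orders of length. All the scales can therefore be paid for together.

## IV. The Certified Battery Algorithm

Algorithm 1 first lets each transmitter compute its own list. It then searches the product of the lists by dynamic programming, with the standard geometric trimming of objective vectors [15], [16].

A *state* at layer $i$ is a tuple of pairs $(v^t,\lambda^t)\in\Lambda_t$, $t=1,\dots,T$, with all vertices in layer $i$. A *transition* between states of consecutive layers selects, for each user, an edge that joins its two vertices and satisfies (5). The powers of these edges determine the rates $r_{ti}$, which we replace by fixed rational approximations $\hat r_{ti}\in[(1-\eta)r_{ti},r_{ti}]$. With $\zeta=1+\eta/M$, a *box* is a product of $T$ sets, each equal to $\{0\}$ or to some $[\zeta^j,\zeta^{j+1})$, $j\in\mathbb Z$.

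---

**Algorithm 1** The Certified Battery Algorithm (CBA)

**Input:** An instance of (3) and $\epsilon\in(0,1)$.

**Step 1:** For every $t$, build the trellis of Lemma 3. Compute $\Lambda_t$ by Lemma 4 (variant A) or by Theorem 1 with energy measured in units of $\delta$ (variant B).

**Step 2:** Store the empty allocation at the state of layer $0$ whose levels are all zero.

**Step 3:** For $i=1,\dots,M$, extend the allocations stored at layer $i-1$ along all transitions. For each state and each box, keep one extension that reaches the state and whose vector $(\sum_{j\le i}\hat r_{tj})_{t=1}^T$ lies in the box, if there is one.

**Step 4:** Return the set $\mathcal F$ of allocations stored at layer $M$.

---

*Theorem 2: For every instance of (3) with rational data, all the allocations in $\mathcal F$ are feasible, and for every feasible $\mathbf p$ there is $\mathbf q\in\mathcal F$ such that*

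$$r_t(\mathbf q)\ge(1-\epsilon)\,r_t(\mathbf p),\qquad t=1,\dots,T.\tag{6}$$

*In particular, if (3) is feasible, the best member of $\mathcal F$ has sum-rate at least $(1-\epsilon)\mathrm{OPT}$. The number of bit operations is*

*(a) $(2^m\ell^{d+1}/\epsilon)^{O(T)}$ for variant A;*

*(b) $(2^m\ell/\epsilon)^{O(TD/\epsilon)}$ for variant B, where $D=\min\{5\cdot4^m,\log_2(4M)\}$.*

*Proof:* See Appendix D. ∎

Let $T$ be fixed. Variant A is a fully polynomial-time approximation scheme when $d$ is bounded and $m=O(\log\ell)$. For arbitrary weights and fixed $\epsilon$, variant B takes polynomial time when $m$ is bounded and quasi-polynomial time when $m=O(\log\ell)$. By (6), the same output also approximates every nonnegatively weighted sum-rate and the max-min rate.

*Corollary 1: Consider a feasible instance with rational data and any $T$ and $m$. Let $\mathbf q^j$ be the best member of $\mathcal F$ for $\epsilon=1/j$, $j\ge2$. Every cluster point of $\{\mathbf q^j\}$ maximizes the sum-rate over the closure of the feasible set. If all weights are positive, it is a globally optimal solution of (3).*

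*Proof:* The sum-rate is continuous and tends to OPT along the sequence. With positive weights, (2) is lower semicontinuous, so the feasible set is closed. ∎

*Remark 3 (Many users):* Suppose that $\mathbf p=\mathbf 0$ is feasible and $m$ is bounded. Run the CBA for each user alone and let only the best user transmit. Since interference can only reduce rates, this achieves $(1-\epsilon)\mathrm{OPT}/T$. For fixed $\epsilon$, the time is polynomial even when $T$ is part of the input.

## V. The CBA for On/Off and Startup Costs

Let $a_{tn}=\mathcal H(\sum_{i\in\text{slot }n}p_t(i))$ and $a_{t0}=0$. The two concrete models considered in [1] are

$$\mathcal C^1_{tn}=\alpha_ta_{tn}+\sum_{i\in\text{slot }n}\big(p_t(i)+\beta_t\mathcal H(p_t(i))\big),\qquad\mathcal C^2_{tn}=\mathcal C^1_{tn}+\gamma_ta_{tn}-\gamma_ta_{t(n-1)}a_{tn}.$$

*Corollary 2: Under $\mathcal C^1$ or $\mathcal C^2$, the guarantee (6) is achieved in time $(\ell/\epsilon)^{O(T)}$. If $\alpha_t$, $\beta_t$, and $\gamma_t$ vary arbitrarily with the slot, and $\beta_t$ also with the subcarrier, it is achieved in time $(\ell/\epsilon)^{O(T/\epsilon)}$.*

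*Proof:* The terms with weight $\beta_t$ are never open. After a position of slot $n$, only $\alpha_ta_{tn}$, $\gamma_ta_{tn}$, and the product terms of slots $n$ and $n+1$ can be open. Hence $m\le6$. With constant coefficients, $d\le4$. Apply Theorem 2. ∎

No assumption is made on the channel gains, the energy arrivals, or the numbers of slots and subcarriers.

## VI. Hardness Results

A *$\theta$-approximation* is an algorithm that returns a feasible allocation of sum-rate at least $\theta\,\mathrm{OPT}$.

*Theorem 3: The following statements hold even if each node receives a single energy packet and $\mathbf p=\mathbf 0$ is feasible. Part (a) assumes the Exponential Time Hypothesis (ETH), and the other parts assume $\mathrm P\ne\mathrm{NP}$. Let $\xi>0$ be any constant.*

*(a) Under $\mathcal C^1$, there is no $(1-\epsilon)$-approximation with running time $f(T)(\ell/\epsilon)^{o(T/\log T)}$ for any computable $f$.*

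*(b) For $T=2$, $m=0$, and unrestricted $d$, there is no fully polynomial-time approximation scheme.*

*(c) For $T=d=1$ and unrestricted $m$, there is no polynomial-time $M^{\xi-1}$-approximation.*

*(d) For unrestricted $T$ and no circuit costs, there is no polynomial-time $T^{\xi-1}$-approximation.*

*Proof:* See Appendix E. ∎

Part (a) nearly matches the first bound in Corollary 2, and part (d) nearly matches Remark 3. The reductions use known ideas. In particular, (b) adapts the argument for two knapsacks in [17], and (d) is the independent set reduction of [9].

## VII. Conclusion

For a fixed number of users and a consumption model of bounded memory, the stationarity guarantee of [1] can be replaced by an exactly feasible $(1-\epsilon)$-approximation of the global optimum, computed in polynomial time for each fixed $\epsilon$. For time-invariant on/off and startup costs, the scheme is fully polynomial and its exponent is nearly optimal under the ETH. We leave open whether $1/\epsilon$ can be removed from the exponent for arbitrary weights, and whether Theorem 1 extends to finite batteries.

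## Appendix

### A. Proof of Lemma 2

Let $\mathbf z$ be the pattern of $\mathbf p$. For this pattern, every energy constraint bounds a sum of powers by a nonnegative integer. If the sum contains an active position, the integer is at least one. The peak power of an active position is also at least one. Hence $\mathbf z/M$ is feasible, and so is $\mathbf p'=(1-\eta^2)\mathbf p+\eta^2\mathbf z/M$.

Obtain $\bar{\mathbf p}$ by rounding $(1-\eta)\mathbf p+\delta\mathbf z$ down, first to multiples of $\delta$ and then to $\mathbb F(\eta)$. Its pattern is $\mathbf z$, and

$$(1-\eta)^2\mathbf p\le\bar{\mathbf p}\le\mathbf p+\delta\mathbf 1,\qquad(1+\eta)\bar{\mathbf p}\le(1-\eta^2)\mathbf p+2\delta\mathbf z\le\mathbf p'.$$

Lowering powers without changing the pattern preserves feasibility, which proves (a).

In (b), the denominator in (1) grows by a factor of at most $1+TG\delta\le1+\eta$. The fraction in (1) is therefore at least $(1-\eta)^3$ times its value at $\mathbf p$. The claim follows from $\log(1+\theta x)\ge\theta\log(1+x)$ for $\theta\in[0,1]$.

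### B. Proofs of Lemmas 3 and 4

*1) Lemma 3:* A vertex of layer $i$ stores two bits for each step function in a term that is open after $i$. The first is a declared value of the step function. The second tells whether its set $A$ contains an active position $j\le i$.

An edge into layer $i$ chooses a power in $\mathbb F(\eta)\cap[0,p_t^{\max}(i)]$ and updates the second bits accordingly. It preserves the existing declarations and makes arbitrary ones for the terms that open at $i$. For the terms that close at $i$, the edge exists only if the declarations equal the updated second bits. Terms whose span is $\{i\}$ are evaluated directly. Thus, each quantized allocation has exactly one full path, on which all declarations are correct.

Charge each term, using the declared values, at the first position of its span that lies in its own slot. Put $B_0=0$ and $B_{nK}=\bar E_{tn}$ for $n\in\mathcal N_t$. At all other positions put $B_i=MG+\sum_{n,s}|w_{tns}|$. The cost of an edge into layer $i$ is its power, plus the terms charged at $i$, minus $B_i-B_{i-1}$.

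Then $b_i\ge0$ is the constraint in (3) when $i=nK$ with $n\in\mathcal N_t$, and it holds automatically otherwise. Replacing a positive power by $\delta$ preserves the endpoints of an edge and does not increase its cost. The bounds on width and time follow from the construction.

*2) Lemma 4:* The total $x_i$ of the terms charged up to position $i$ is a combination of at most $d$ weights with coefficients in $\{0,\dots,\ell\}$. It therefore belongs to a known set $X$ of at most $(\ell+1)^d$ numbers. List all pairs $(v,B_i-x-y)$ with nonnegative second entry, where $v$ is in layer $i$, $x\in X$, and $y\in\mathbb F(\eta/(2M))\cap[0,MG]$.

Given $\bar{\mathbf p}_t$, let $y_0=0$ and let $y_i$ be $y_{i-1}+\bar p_t(i)$ rounded up to $\mathbb F(\eta/(2M))$. Then

$$y_i\le\Big(1+\frac\eta{2M}\Big)^i\sum_{j\le i}\bar p_t(j)\le(1+\eta)\sum_{j\le i}\bar p_t(j)\le MG.$$

Since $(1+\eta)\bar{\mathbf p}_t$ is feasible, the numbers $\lambda_i=B_i-x_i-y_i$ are nonnegative. They are listed and satisfy (5).

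### C. Proof of Theorem 1

A *run* from $(u,\lambda)$ is a path that starts at $u$ with the real level $\lambda\ge0$, loses $\omega(e)$ on each edge $e$, and never has a negative level. We write $(u,\lambda)\rightsquigarrow(v,\lambda')$ if some such run ends at $v$ with level at least $\lambda'$. Raising all the levels of a run by the same amount gives a run. Consequently, $\rightsquigarrow$ is transitive.

Let $F(u,\lambda,v)$ be the largest final level of a run from $(u,\lambda)$ to $v$. Let $R(u,v)$ be the least $\lambda\ge0$ for which such a run exists. We use these quantities only when they are finite. They are computed by forward and backward recursion over the layers, starting from $F(u,\lambda,u)=\lambda$ and $R(v,v)=0$. Backtracking in the forward recursion gives a run of quiet edges to $v$ whose level at each of its vertices $w$ is $F(u,\lambda,w)$.

*1) Construction of the List:* Let $\kappa=\lceil160D/\eta\rceil$ and $\mathcal D=\{1,2,4,\dots,2^{\lceil\log_2\bar b\rceil}\}$. For each scale $\Delta\in\mathcal D$, the *seeds* are the pairs $(v,\lfloor R(v,u)/\Delta\rfloor+j)$ for all vertices $u,v$ and $j\in\{0,1,2\}$. From a pair $(u,n)$ we allow two kinds of moves:

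- a *step* to $(v,\lfloor(n\Delta-\omega(e))/\Delta\rfloor+j)$, where $e$ is an edge from $u$ to $v$ and $j\in\{0,1\}$;
- if $n\ge1$, a *jump* to $(v,\lfloor F(u,(n-1)\Delta,v)/\Delta\rfloor+j)$, where $v$ is any vertex and $j\in\{0,1,2\}$.

Let $\mathcal L_\Delta$ contain the pairs reachable from a seed in at most $2\kappa$ moves, so that $|\mathcal L_\Delta|\le3S^2(3S+1)^{2\kappa}$. Let $\Lambda^0$ contain the pairs $(v,\lambda)$, $\lambda\ge0$, for which there are $\Delta,g\in\mathcal D$ and $(v,n)\in\mathcal L_\Delta$ with

$$\lambda\in g\mathbb Z,\qquad0\le\lambda-n\Delta\le17M^3g.\tag{7}$$

Finally, let

$$\Lambda=\{(w,F(v,\lambda,w)):(v,\lambda)\in\Lambda^0,\ w\text{ a vertex}\}\supseteq\Lambda^0.$$

Since $M\le S$, the construction takes the stated time.

*2) Critical Intervals:* Fix a feasible path $P$, with vertices $v_i$, edges $e_i$, and integer levels $b_i\in[0,\bar b]$. We may assume $\sum_j\rho_j>0$, since otherwise we can replace every $\rho_j$ by one. Define

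$$\mu_i=\frac{\rho_i}{2\sum_j\rho_j}+\frac1{2M},\qquad x_i=\sum_{j\le i}\mu_j.$$

We identify an interval of layers $I=[a,c]$, $a<c$, with the real segment $[x_a,x_c]\subseteq[0,1]$. Its length is $|I|=x_c-x_a\ge1/(2M)$, and its positions are $a+1,\dots,c$. Two intervals are *nonoverlapping* if they share no position. For $\Delta\in\mathcal D$, we say that:

- layer $a$ is *$\Delta$-anchored* if $b_a-2\Delta\le R(v_a,u)\le b_a$ for some vertex $u$;
- $I=[a,c]$ is *$\Delta$-wasteful* if $(v_a,b_a-\Delta|I|^2)\rightsquigarrow(v_c,b_c)$, and any run showing this is a *witness*;
- $I$ is *$\Delta$-critical* if it is $\Delta$-wasteful, has no proper $\Delta$-wasteful subinterval, and contains no $\Delta$-anchored layer.

Taking $u=v_a$ shows that every layer with $b_a\le2\Delta$ is $\Delta$-anchored. This includes layer $0$ and, at the largest scale, all layers.

*Lemma 5: If $[0,i]$ does not contain $\kappa$ nonoverlapping $\Delta$-critical intervals, then $(v_i,\lfloor b_i/\Delta\rfloor)\in\mathcal L_\Delta$.*

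*Proof:* Write $\pi_j=(v_j,\lfloor b_j/\Delta\rfloor)$. If $j$ is anchored, then $\pi_j$ is a seed. For every $j$, one step leads from $\pi_{j-1}$ to $\pi_j$.

Suppose that $[a,c]$ is not wasteful and has no anchored layer. Let $\lambda=(\lfloor b_a/\Delta\rfloor-1)\Delta$, which lies in $(b_a-2\Delta,b_a-\Delta]$. All levels of $P$ in $[a,c]$ exceed $2\Delta$, so following $P$ from $(v_a,\lambda)$ is a run. Thus $F(v_a,\lambda,v_c)>b_c-2\Delta$. Moreover $F(v_a,\lambda,v_c)<b_c$, because $[a,c]$ is not wasteful and has length at most one. Hence one jump leads from $\pi_a$ to $\pi_c$.

Let $a_0\le i$ be the last anchored layer. If $a_0=i$, we are done. Otherwise step to $a=a_0+1$. As long as some $[a,c]$ with $c\le i$ is wasteful, take the least such $c$, jump to $c-1$ if $c-1>a$, step to $c$, and replace $a$ by $c$. Each such $[a,c]$ contains a minimal wasteful interval, which is critical. There are therefore at most $\kappa-1$ rounds. At most one more jump reaches $i$, for a total of at most $2\kappa$ moves. ∎

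*3) An Exchange Argument:*

*Lemma 6: Let $I=[a,c]$ be $\Delta$-critical with witness $Q$. Let $I'=[a',c']\subseteq I$ satisfy*

$$|[a,c']|^2+|[a',c]|^2\le|I|^2.\tag{8}$$

*If $Q'$ is a run from $(v_{a'},b_{a'})$ that ends at $v_{c'}$ with level at least $b_{c'}$, then $Q$ and $Q'$ have no common vertex.*

*Proof:* Put $d_L=\Delta|[a,c']|^2$ and $d_R=\Delta|[a',c]|^2$. By (8), the intervals $[a,c']$, $[a',c]$, and $I'$ are proper subintervals of $I$, so none is $\Delta$-wasteful.

We first show that all levels of $Q'$ are at least $d_R$. Suppose that its level at $u$ is smaller, and let $R'=R(v_{a'},u)\le b_{a'}$. Then

$$(v_{a'},R'+d_R)\rightsquigarrow(u,d_R)\rightsquigarrow(v_{c'},b_{c'}).$$

Since $I'$ is not $\Delta$-wasteful, $R'+d_R>b_{a'}-\Delta|I'|^2$. Hence $R'>b_{a'}-2\Delta$, and $a'$ is $\Delta$-anchored. This contradicts the criticality of $I$.

Now suppose that $Q$ and $Q'$ meet at a vertex $w$, with levels $\theta$ and $\theta'$, respectively.

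If $\theta+d_R\ge\theta'$, raise $Q$ by $d_R$, follow it to $w$, and continue along $Q'$. The initial level is $b_a-\Delta|I|^2+d_R\le b_a-d_L$. Thus $[a,c']$ is $\Delta$-wasteful, a contradiction.

If $\theta+d_R<\theta'$, lower $Q'$ by $d_R$, which gives a run by the first part. Follow it to $w$ and continue along $Q$. Thus $[a',c]$ is $\Delta$-wasteful, again a contradiction. ∎

Consider now the intervals that are critical for at least one scale. Such an interval has *class* $h\in\{0,1,\dots\}$ if $2^{-h-1}<|I|\le2^{-h}$. Put two intervals in the same *group* if they have the same class $h$ and their midpoints lie in the same cell $[j2^{-h},(j+1)2^{-h})$. The *hull* of a group is the smallest interval of layers that contains its members, and its length is at most $2^{1-h}$. We count hulls once per group.

A group contains at most two pairwise nonoverlapping intervals, since the midpoints of such intervals are more than $2^{-h-1}$ apart.

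*Lemma 7: The total length of the hulls is at most $40D$.*

*Proof:* Call the middle fifth of a segment its *core*, and let $U_h$ be the union of the cores of class $h$. We claim that each $x\in[0,1]$ lies in at most $D$ of the sets $U_h$.

There are at most $\log_2(4M)$ classes. Suppose that $x$ lies in more than $5W$ of the sets. Then it lies in the cores of $W+1$ critical intervals whose classes differ pairwise by at least five. Fix one witness for each. For any two of these intervals, the shorter one $I'$ and the longer one $I$ satisfy $|I'|<|I|/16$. Since $I'$ meets the core of $I$, we have $I'\subset I$, and both lengths on the left of (8) are below $0.7|I|$. Thus (8) holds.

The witness for $I'$ can be raised to start at level $b_{a'}$, whatever its scale. By Lemma 6, the $W+1$ witnesses are pairwise vertex-disjoint. They all visit a layer of the shortest interval, which has at most $W$ vertices. This contradiction proves the claim, and so $\sum_h|U_h|\le D$, where $|U_h|$ is the Lebesgue measure.

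Let $n_h$ be the number of groups of class $h$. Each has a core longer than $2^{-h}/10$. A point of a core is within $2^{-h}/10$ of its midpoint, so it lies in cores from at most two groups of class $h$. Hence $n_h2^{-h}/10\le2|U_h|$, and the hulls have total length at most $\sum_hn_h2^{1-h}\le40D$. ∎

*4) Choice of $Z$:* Define the *saving* of $J=[a,c]$ as

$$s(J)=F(v_a,b_a,v_c)-b_c\in[0,\bar b].$$

It is nondecreasing under inclusion, because a run can be extended along $P$ on both sides while keeping its surplus. Raising a witness shows that a $\Delta$-wasteful interval has saving at least $\Delta/(4M^2)$.

Let $\Delta_i$ be the least $\Delta\in\mathcal D$ for which $[0,i]$ does not contain $\kappa$ nonoverlapping $\Delta$-critical intervals. It exists because the largest scale has no critical interval, and it is nondecreasing in $i$. A hull $J=[a,c]$ *serves* layer $i$ if

$$a<i\qquad\text{and}\qquad\Delta_i\le8M^2s(J).$$

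If $\Delta_i>1$, then $[0,i]$ contains $\kappa$ nonoverlapping $(\Delta_i/2)$-critical intervals. They belong to at least $\kappa/2$ groups, whose hulls all serve $i$.

Consider the problem of serving all the layers with $\Delta_i>1$ by hulls of least total length. Since $\Delta_i$ is monotone, each hull serves consecutive layers. The constraint matrix is therefore an interval matrix. Such matrices are totally unimodular, so the linear relaxation has an integral optimum [18, Ch. 19]. Assigning $2/\kappa$ to every hull is feasible for the relaxation. By Lemma 7, some family of hulls of total length at most $80D/\kappa\le\eta/2$ serves all these layers.

Let $Z$ be the set of positions of this family. Since $\mu_i\ge\rho_i/(2\sum_j\rho_j)$, we obtain $\sum_{i\in Z}\rho_i\le\eta\sum_j\rho_j$.

*5) The Certified Path:* Each maximal set of consecutive positions in $Z$ defines an interval of layers, called a *block*. A layer is *outer* if it is not strictly inside a block. For an outer layer $i$, let $\Gamma_i$ be the largest saving of a block that ends at or before $i$, or zero if there is none. Let $g_i\in\mathcal D$ be the largest power of two not exceeding $\max\{1,\Gamma_i/M\}$.

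If $\Delta_i>1$, a chosen hull serves $i$. Its block starts before $i$ and, since $i$ is outer, ends at or before $i$. Thus $\Delta_i\le8M^2\Gamma_i$. As $\Gamma_i<2Mg_i$, every outer layer satisfies

$$\Delta_i\le16M^3g_i.\tag{9}$$

At the outer layers set

$$\lambda_i=\begin{cases}b_i&\text{if }g_i=1,\\ g_i\big(\lceil b_i/g_i\rceil+M-i\big)&\text{if }g_i>1,\end{cases}\qquad\sigma_i=\lambda_i-b_i\ge0.$$

In particular, $\lambda_0=0$. If $g_i>1$, then $i\ge1$ and

$$(M-i)g_i\le\sigma_i<(M-i+1)g_i\le Mg_i\le\Gamma_i.\tag{10}$$

Lemma 5, (9), and (10) show that (7) holds with $\Delta=\Delta_i$, $g=g_i$, and $n=\lfloor b_i/\Delta_i\rfloor$. Hence $(v_i,\lambda_i)\in\Lambda^0$. Moreover, $\sigma_c\le\sigma_a$ whenever $a<c$ are outer and $g_a=g_c$.

If $i\notin Z$, then layers $i-1$ and $i$ are outer and $g_{i-1}=g_i$. Thus $\sigma_i\le\sigma_{i-1}$, which is (5) for the edge $e_i$ of $P$.

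For a block $[a,c]$, we have

$$F(v_a,\lambda_a,v_c)\ge b_c+s([a,c])+\sigma_a\ge\lambda_c.$$

Indeed, if $g_c=g_a$, then $\sigma_c\le\sigma_a$. Otherwise $\Gamma_c=s([a,c])$, and $\sigma_c\le\Gamma_c$ by (10).

Replace $P$ on the block by a run of quiet edges from $(v_a,\lambda_a)$ to $v_c$ whose level at each vertex $w$ is $F(v_a,\lambda_a,w)$. These pairs belong to $\Lambda$. Use them at the interior layers and use $\lambda_c$ at layer $c$. Then (5) holds throughout the block. Doing this for every block gives the required path $P'$. ∎

### D. Proof of Theorem 2

Every member of $\mathcal F$ consists of certified paths and is therefore feasible.

Let $\mathbf p$ be feasible and take $\bar{\mathbf p}$ from Lemma 2. In variant A, Lemma 4 shows that $\mathbf q'=\bar{\mathbf p}$ is certified, and we put $Z_t=\emptyset$. In variant B, apply Theorem 1 to the path of each $\bar{\mathbf p}_t$ with $\rho_i=r_{ti}(\mathbf p)$. This gives a certified $\mathbf q'_t$ that equals $\bar{\mathbf p}_t$ outside a set $Z_t$ and is at most $\delta$ on $Z_t$. In both variants $\mathbf q'\le\mathbf p+\delta\mathbf 1$, so Lemma 2(b) yields

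$$r_t(\mathbf q')\ge(1-\eta)^3\sum_{i\notin Z_t}r_{ti}(\mathbf p)\ge(1-\eta)^4r_t(\mathbf p),\qquad\forall t.$$

The certificates of $\mathbf q'$ define a sequence of states and transitions. Replacing a vector by another one in the same box loses a factor of at most $\zeta$ in each coordinate. By induction, the $i$-th state of the sequence stores an allocation whose accumulated approximate rates are at least $\zeta^{-i}$ times those of $\mathbf q'$. Since $\zeta^{-M}\ge1-\eta$ and $(1-\eta)r_{ti}\le\hat r_{ti}\le r_{ti}$, some $\mathbf q\in\mathcal F$ satisfies

$$r_t(\mathbf q)\ge(1-\eta)^6r_t(\mathbf p)\ge(1-\epsilon)r_t(\mathbf p),\qquad\forall t.$$

Because $\mathcal F$ is finite and independent of $\mathbf p$, taking the supremum over $\mathbf p$ proves the sum-rate claim.

For a quantized allocation, each nonzero fraction in (1) lies between $\delta/(G(1+TG^2))$ and $G^2$. Hence the $\hat r_{ti}$ can be computed with polynomially many bits, and $(\ell/\epsilon)^{O(T)}$ boxes suffice. If $S$ bounds the trellis sizes, there are at most $(S\max_t|\Lambda_t|^2)^T$ transitions per layer. The running times now follow from Lemmas 3 and 4 and Theorem 1, in which $\log\bar b$ is polynomial in $\ell$ and $\log(1/\epsilon)$. The best member of $\mathcal F$ can be selected exactly, since each sum-rate is the logarithm of a rational number of polynomial length.

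### E. Proof of Theorem 3

In (a) and (b), all direct gains are one, all cross gains are $L=10TM$, and the peak powers are zero or one. At each position, every user other than a strongest one has rate at most $1/L$. Therefore

$$\sum_tr_t(\mathbf p)\le\sum_i\log\big(1+\max_tp_t(i)\big)+\tfrac1{10}.\tag{11}$$

*(a)* Unary Bin Packing asks whether items of integer sizes $u_1,\dots,u_n$ fit into $T$ bins of capacity $B$, with all numbers in unary. Under the ETH, it cannot be solved in time $f(T)\nu^{o(T/\log T)}$, where $\nu$ is the input length [19]. We may assume $T\le n$.

Add items of size zero until there are $Tn$ items, and create one slot per item. In slot $j$, give peak power one to $u_j+1$ subcarriers and peak power zero to the others. Let $U=\sum_j(u_j+1)$. Every node has $\alpha_t=\alpha=B+n+1$, $\beta_t=0$, and energy $n\alpha+B+n$. It can thus activate at most $n$ slots.

If a packing exists, complete each bin to exactly $n$ items with those of size zero. Letting each user transmit at peak power in the slots of one bin gives the sum-rate $U\log2$.

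Suppose that no packing exists, and let $\mathbf p$ be feasible. Either some slot is unused, or the users partition the slots into sets of size $n$. In the second case, some user has at least $B+n+1$ usable positions and can radiate at most $B+n$. In both cases, $1-\max_tp_t(i)$ sums to at least one over the $U$ usable positions. By (11) and $\log(1+x)\le\log2-(1-x)/2$, the sum-rate is at most $U\log2-2/5$. The choice $\epsilon=1/(4U)$ separates the two cases, and $\ell/\epsilon$ is polynomial in $\nu$.

*(b)* Take an instance $u_1,\dots,u_n$ of the NP-complete problem Partition, with sum $2B$. Let $K=1$ and $N=n$, with unit peak powers. Each of the two nodes pays $(n+1)u_j$ for activating slot $j$ and has energy $(n+1)B+n$. A node can activate a set of slots only if its total size is at most $B$, and in that case it can use full power on all of them.

A partition gives the sum-rate $n\log2$. If there is none, some slot is unused, and (11) bounds the sum-rate by $(n-1)\log2+1/10$. The choice $\epsilon=1/(4n)$ separates the two cases.

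For the remaining parts, we use the fact that, for every $\xi>0$, it is NP-hard to approximate the independence number $\iota$ of an $n$-vertex graph within a factor $n^{1-\xi}$ [20]. All direct gains and peak powers below equal one.

*(c)* Use one slot, one subcarrier per vertex, and energy $n$. For each edge $\{i,j\}$, add the term $(n+1)\mathcal H(p_1(i))\mathcal H(p_1(j))$. The feasible patterns are exactly the independent sets, so $\mathrm{OPT}=\iota\log2$.

*(d)* Let $M=1$, with one user of unit energy per vertex. The cross gains are $T^2$ between adjacent users and zero otherwise. A user has rate at most $1/T$ if its power is at most $1/T$ or if a neighbor has power above $1/T$. The remaining users form an independent set. Hence $\iota\log2\le\mathrm{OPT}\le\iota\log2+1$, so OPT is within a constant factor of $\iota$. Applying [20] with $\xi/2$ completes the proof.
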